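\documentclass[12pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\BR}{{\mathbb R}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CB}{{\mathcal B}}
\newcommand{\CE}{{\mathcal E}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CG}{{\mathcal G}}
\newcommand{\CI}{{\mathcal I}}
\newcommand{\CK}{{\mathcal K}}
\newcommand{\bc}{{\mathbf c}}

\begin{document}

\title[Step sizes for primal-dual routing]{Step Size Thresholds for the Diffusion Limit of Primal-Dual Electric Vehicle Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Greedy Primal-Dual algorithm assigns electric vehicles to charging stations through prices that are updated with a small step size $\beta$. Yudovina and Michailidis stated a functional central limit theorem for the resulting flows in a network of size $r$, for constant demand and $r^{1/2}\ll 1/\beta\ll r$. We correct its limit and study which step sizes produce it, assuming as they do that the planning problem has unique primal and dual solutions. For Poisson demand of constant rate there is a sharp threshold at $1/\beta=(\log r)/(2\kappa)$, where $\kappa$ is given by a variational formula. For stationary renewal demand with $p\ge2$ moments, $1/\beta\ge r^{1/(2p-2)}$ suffices. We then treat strictly feasible, time-varying Poisson demand with finitely many changes of optimal basis. If the basic rates vanish to maximal order $\nu>0$ and some price has to rise above its initial value, the theorem holds if and only if $r^{\nu/(2\nu+2)}\ll1/\beta\ll r^{1/2}$. For simple changes of basis and optimal initial prices, we compute the jumps that appear at both ends of this window.
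\end{abstract}

\maketitle

\section{Introduction and model}

Recharging an electric vehicle (EV) takes long enough that a poor choice of station can cost the driver a substantial wait. An operator of many stations would like to steer drivers, preferably without demand forecasts or a central dispatcher. Yudovina and Michailidis \cite{YM} proposed to do so with Stolyar's Greedy Primal-Dual (GPD) algorithm \cite{GPD}. Each station posts a price equal to a step size $\beta$ times a virtual queue, and each driver takes the cheapest offer. The step size is the only tuning parameter. If it is large the prices are noisy, and if it is small they adapt slowly.

We use the model of \cite{YM}. There are vehicle types $i=1,\dots,I$ and stations $j=1,\dots,J$. Requests of type $i$ arrive at rate $\lambda_i>0$, and station $j$ has capacity $N_j>0$. Sending such a request to station $j$ costs $c_i(j)$ and occupies a charger for a mean time $1/\mu_{ij}$. The pair $(ij)$ is a \emph{routing activity} if $\mu_{ij}>0$ and $c_i(j)<\infty$. Demand and capacity grow in proportion to $r$, and the step size is $\beta^r=1/f$ with $f=f(r)\to\infty$.

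The main theorem of \cite{YM}, which adapts work of Stolyar and Tezcan \cite{ST}, is a functional central limit theorem (FCLT) for the routed flows. It assumes constant demand, unique primal and dual solutions of the planning problem, nearly optimal initial prices, and $r^{1/2}\ll f\ll r$. The linear map that describes its limit needs a correction (Section~\ref{sec:example}). We prove the corrected statement and improve it in two directions.

For constant demand, we show that $f$ can be much smaller. With stationary renewal arrivals having $p\ge2$ moments, $f\ge r^{1/(2p-2)}$ is enough. With Poisson arrivals the threshold is logarithmic, and we identify its constant.

We also let Poisson demand vary in time, so that the planning problem passes through degenerate points. Suppose demand stays strictly feasible, crosses finitely many such points transversally, and forces some price above its initial value. Then the FCLT holds if and only if $r^{1/4}\ll f\ll r^{1/2}$. This window is disjoint from the range in \cite{YM}. We find the corresponding window for every order of contact.

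Several ingredients have precedents. Huang and Neely \cite{HN} showed that the queues of such algorithms are exponentially attracted to the scaled dual solution, and Lemma~\ref{lm:attract} is a version of their drift argument. Sharifnassab, Tsitsiklis and Golestani \cite{STG} gave pathwise bounds on MaxWeight queues in terms of arrival fluctuations, and Lemma~\ref{lm:path} is in that spirit. Banerjee, Kanoria and Qian \cite{BKQ} found exact exponents for dropped demand under scaled MaxWeight in closed networks. Puhalskii and Vladimirov \cite{PV} used uniqueness of fluid trajectories to obtain large deviations for shortest queue routing, as we do in Lemma~\ref{lm:ld}. Upper bounds on cost under changing demand are given in \cite{Neely, KQ}. The passage of a single queue through critical load, with its cube root scale, goes back to Newell \cite{Newell} and Mandelbaum and Massey \cite{MM}. To our knowledge, the thresholds for the routed flows and the limits at the ends of the window are new.

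\subsection{Modeling Assumptions}
In the $r$th system, station $j$ has $N^r_j=rN_j+\sqrt r\,n_j+O(1)$ chargers, where $n_j\in\BR$. Let $A^r_i(t)$ count the requests of type $i$ in $(0,t]$, and let $A^r_{ij}(t)$ count those sent to $j$. Until Section~\ref{sec:varying}, demand is as in \cite{YM}.

\begin{assumption}\label{ass:fclt}
We have $A^r(t)=A(rt)$, and $r^{-1/2}(A(rt)-r\lambda t)\Rightarrow W(t)$ for a driftless Brownian motion $W$.
\end{assumption}

Here $\Rightarrow$ is weak convergence, uniformly on compact time sets. The algorithm does not observe actual charging times, so we assume nothing about them. We write $\|\cdot\|_T$ for the supremum norm on $[0,T]$, and $g\ll h$ for $g/h\to0$.

Section~\ref{sec:policy} describes the algorithm. Sections~\ref{sec:regimes} and~\ref{sec:varying} state the results for constant and time-varying demand. Section~\ref{sec:example} works out an example, and Section~\ref{sec:discussion} discusses consequences and open questions. The proofs are in the Appendix.

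\section{Scheduling policy and social optimality}\label{sec:policy}

Give each station an \emph{idling activity} $(0j)$ of cost zero, and let $\bc$ be the vector of costs of all activities. For a vector $x$ indexed by activities, put
\[
Mx=\Bigl(\bigl(\textstyle\sum_j x_{ij}\bigr)_{i\le I},\ \bigl(x_{0j}+\sum_{i\ge1} x_{ij}/\mu_{ij}\bigr)_{j\le J}\Bigr).
\]
The socially optimal rates solve the planning problem
\begin{equation}\label{LP}
\text{minimize } \bc\cdot x \quad\text{subject to } Mx=(\lambda,N),\ x\ge0.
\end{equation}
Its dual is to maximize, over prices $q\in\BR^J_+$, the concave function
\[
D(q)=\lambda\cdot u(q)-N\cdot q,\qquad u_i(q)=\min_j\bigl(c_i(j)+q_j/\mu_{ij}\bigr).
\]
The reduced costs $\gamma_{ij}(q)=c_i(j)+q_j/\mu_{ij}-u_i(q)$ and $\gamma_{0j}(q)=q_j$ are nonnegative.

\medskip\noindent{\bf GPD Algorithm:}
\begin{enumerate}
\item Station $j$ keeps a virtual queue $Q^r_j\ge0$ and posts the price $Q^r_j/f$.
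\item A request of type $i$ goes to a station $j$ with $\gamma_{ij}(Q^r/f)=0$, and $Q^r_j$ grows by $1/\mu_{ij}$.
\item While positive, $Q^r_j$ drains at rate $N^r_j$.
\end{enumerate}
Ties are broken by any nonanticipating rule, and simultaneous requests are handled one at a time.

\begin{assumption}\label{ass:unique}
Problem \eqref{LP} has a unique solution $x^*$, and $D$ has a unique maximizer $q^*$.
\end{assumption}

This is Assumption 4 of \cite{YM}. Every solvable linear program has a strictly complementary optimal pair \cite{Schrijver}, so the set of \emph{basic} activities is
\[
\CB=\{e:x^*_e>0\}=\{e:\gamma_e(q^*)=0\}.
\]
The corresponding columns of $M$ form an invertible matrix $M_\CB$. Indeed, a linear dependence among them would let us perturb $x^*$. A nonzero vector orthogonal to them would let us perturb $(-u(q^*),q^*)$, and this would move $q^*$ because every type has a basic activity. We can therefore define a linear map $H$ by
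\begin{equation}\label{H}
MH(v,w)=(v,w),\qquad H_e(v,w)=0\ \text{ for } e\notin\CB.
\end{equation}

\section{Limiting regimes}\label{sec:regimes}

Let $\hat q^r=r^{-1/2}(Q^r-fq^*)$. For routing activities $(ij)$, let
\[
\hat a^r_{ij}(t)=r^{-1/2}\bigl(A^r_{ij}(t)-rx^*_{ij}t\bigr),\qquad
\CE^r_{ij}(t)=A^r_{ij}(t)-H_{ij}(A^r(t),N^rt).
\]
We say that the \emph{routing FCLT} holds if $\hat a^r(t)\Rightarrow (H_{ij}(W(t),nt))_{(ij)}$ as processes. This is equivalent to
\begin{equation}\label{criterion}
\|\CE^r\|_T=o_P(\sqrt r)\quad\text{for every }T.
\end{equation}
To see this, note that the centered and scaled arrivals are $\hat A^r_i=\sum_j\hat a^r_{ij}$, and that $r^{-1/2}\CE^r_{ij}(t)=\hat a^r_{ij}(t)-H_{ij}(\hat A^r(t),nt)+o(1)$. Both implications then follow from the continuous mapping theorem.

\subsection{General arrivals, $1/\beta$ a power of $r$}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:fclt} and~\ref{ass:unique} hold.

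\textup{(a)} If $\hat q^r(0)\to0$ in probability, then $\hat q^r\Rightarrow0$. The routing FCLT then holds if $\liminf f/\sqrt r>0$. It also holds if each $A_i$ is a stationary renewal process whose interarrival times have a finite moment of order $p\ge2$, and $\liminf f/r^{1/(2p-2)}>0$.

\textup{(b)} If $Q^r$ and the increments of $A^r$ are jointly stationary, then $Q^r(0)-fq^*=O_P(1)$.
\end{theorem}

This contains both assertions of \cite[Theorem 1]{YM}, with the corrected limit. The stationary bound there is $o_P(\sqrt r)$, for Poisson arrivals and rational $\mu_{ij}$.

\subsection{Poisson arrivals, $1/\beta$ of order $\log r$}

\begin{theorem}\label{thm:log}
Let Assumption~\ref{ass:unique} hold. Let the $A^r_i$ be independent Poisson processes of rates $r\lambda_i$, independent of $Q^r(0)$, and let $\hat q^r(0)\to0$ in probability. Let $\kappa\in(0,\infty]$ be the constant in \eqref{kappa} below.

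\textup{(a)} If $\liminf f/\log r>1/(2\kappa)$, the routing FCLT holds.

\textup{(b)} If $\limsup f/\log r<1/(2\kappa)$, it fails. In fact $\sum_{ij}c_i(j)\hat a^r_{ij}(T)\to\infty$ in probability for every $T>0$.

\textup{(c)} If $\liminf f/\log r>1/\kappa$ and $Q^r(0)-fq^*=O_P(\log r)$, then $\|\CE^r\|_T=O_P(\log r)$ for every $T$.
\end{theorem}

To define $\kappa$, call a triple $(a,y,q)$ of absolutely continuous functions on an interval $[0,S]$ a \emph{fluid path} if $a$ and $y$ are nondecreasing and start at zero, $q\ge0$, and almost everywhere
\[
M\dot y=(\dot a,N+\dot q),\qquad \gamma(q)\cdot\dot y=0.
\]
Thus $a$ is the input, $y$ is the cumulative activity and $q$ is the price. The \emph{action} of the input is
\[
\CI_S(a)=\int_0^S L(\dot a(v))\,dv,\qquad L(z)=\sum_i\bigl(z_i\log(z_i/\lambda_i)-z_i+\lambda_i\bigr).
\]
Only basic activities are used while the price lies in the set
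\[
\CG=\{q\ge0:\gamma_e(q)>0\text{ for all }e\notin\CB\}.
\]
The constant is the least action needed to leave this set, a Freidlin--Wentzell exit cost:
\begin{equation}\label{kappa}
\kappa=\inf\bigl\{\CI_S(a):\ S>0,\ (a,y,q)\text{ a fluid path},\ q(0)=q^*,\ q(S)\notin\CG\bigr\}.
\end{equation}
It depends neither on $n$ nor on the rule for ties.

\section{Time-varying demand}\label{sec:varying}

Demand for charging follows a daily cycle, so the set of saturated stations changes. Fix a horizon $T$, and let $x^*(t)$ solve \eqref{LP} with demand $\lambda(t)$.

\begin{assumption}\label{ass:varying}
The $A^r_i$ are independent Poisson processes with intensities $r\lambda_i(t)$. The initial state is deterministic, and $Q^r(0)/f\to q^0$. There are times $0=t_0<\dots<t_K=T$ and positive constants $\nu,\epsilon_0,c,C$ with the following properties.

\textup{(i)} Each $\lambda_i$ is bounded above and away from zero. At all times, \eqref{LP} remains feasible with capacities $N_j-\epsilon_0$.

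\textup{(ii)} On $(t_{k-1},t_k)$, Assumption~\ref{ass:unique} holds with a fixed basic set $\CB_k$, and $x^*_e(t)\ge c\min(t-t_{k-1},t_k-t)^\nu$ for all $e\in\CB_k$.

\textup{(iii)} For some $k$, some $e\in\CB_k$ and some $t^*\in\{t_{k-1},t_k\}$, we have $x^*_e(t)\le C|t-t^*|^\nu$ on $(t_{k-1},t_k)$.
\end{assumption}

Thus $\nu$ is the highest order to which a basic rate vanishes, and transversal crossings give $\nu=1$. The basis $\CB_k$ determines a price $q^{(k)}$ and a map $H^{(k)}$. Write $H^s=H^{(k)}$ for $s\in(t_{k-1},t_k]$. We now center $\hat a^r$ at $r\int_0^t x^*(s)\,ds$ and put
\[
\CE^r_{ij}(t)=A^r_{ij}(t)-\int_0^tH^s_{ij}(dA^r(s),N^r\,ds).
\]
The routing FCLT means $\hat a^r(t)\Rightarrow\bigl(\int_0^tH^s_{ij}(dW(s),n\,ds)\bigr)_{(ij)}$ on $[0,T]$, where the $W_i$ are independent standard Brownian motions run with the clocks $\int_0^t\lambda_i(s)\,ds$. As before, it is equivalent to $\|\CE^r\|_T=o_P(\sqrt r)$.

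\begin{theorem}\label{thm:window}
Let Assumption~\ref{ass:varying} hold.

\textup{(a)} If $f=O(\sqrt r)$, then $\|\CE^r\|_T=O_P(f+rf^{-1-1/\nu})$.

\textup{(b)} Suppose $q^{(k)}_j>q^0_j$ for some $k$ and $j$. Then the routing FCLT holds if and only if
\[
r^{\nu/(2\nu+2)}\ll f\ll r^{1/2}.
\]

\textup{(c)} The choice $f=r^{\nu/(2\nu+1)}$ gives $\|\CE^r\|_T=O_P(r^{\nu/(2\nu+1)})$. If the activity in \textup{(iii)} is a routing activity, no routing rule achieves $o_P(r^{\nu/(2\nu+1)})$, even with knowledge of future arrivals.
\end{theorem}

We can also describe how the FCLT fails at the ends of the window. Call the changes of basis \emph{simple} if $\nu=1$, $\lambda$ is continuously differentiable, consecutive bases differ by the exchange of one activity, and the only basic rates that approach zero are those of the two exchanged activities at the time of their exchange. For $1\le k<K$, put
\begin{gather*}
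\Delta q_k=q^{(k+1)}-q^{(k)},\qquad \Delta u_k=u(q^{(k+1)})-u(q^{(k)}),\\
m_k=\Delta u_k\cdot\lambda'(t_k),\qquad \sigma_k^2=\sum_i\lambda_i(t_k)(\Delta u_k)_i^2 .
\end{gather*}
The proof will show that $m_k$ and $\sigma_k$ are positive. Let $g_k$ be the unique vector supported on $\CB_k\cup\CB_{k+1}$ with $Mg_k=0$ and $\bc\cdot g_k=1$.

\begin{theorem}\label{thm:ends}
Let Assumption~\ref{ass:varying} hold with simple changes of basis and $q^0=q^{(1)}$. Suppose that $f/r^{1/4}$ or $f/r^{1/2}$ converges to $b\in(0,\infty)$. Then, for every $t\in[0,T]\setminus\{t_1,\dots,t_{K-1}\}$, the vector $r^{-1/2}\CE^r(t)$ converges in probability to the routing coordinates of $\sum_{k\ge1:\,t_k<t}\chi_k$, where
\[
\chi_k=\begin{cases}
\dfrac{\pi^2\sigma_k^4}{12\,b^2m_k|\Delta q_k|^4}\,g_k & \text{if } f/r^{1/4}\to b,\\[3mm]
b\,H^{(k+1)}(0,\Delta q_k) & \text{if } f/r^{1/2}\to b.
\end{cases}
\]
\end{theorem}

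The first kind of jump is the excess cost caused by noisy prices near a degenerate point. The second is the work that must enter or leave the virtual queues to move the prices.

\section{Illustration}\label{sec:example}

Take one vehicle type and two stations, with $\mu_{11}=\mu_{12}=1$ and costs $0$ and $\bar c>0$. If $N_1<\lambda<N_1+N_2$, then Assumption~\ref{ass:unique} holds with $q^*=(\bar c,0)$, and the limit of $(\hat a^r_{11},\hat a^r_{12})$ is $(n_1t,\,W(t)-n_1t)$. The load balancing map in \cite[(4)]{YM} would give $(W/2,W/2)$ instead. That is incompatible with $\hat q^r\Rightarrow0$, even when $n=0$, because $A^r_{11}(t)=N^r_1t+Q^r_1(t)-Q^r_1(0)$ as long as $Q_1^r$ stays positive.

Here $\CG=\{q_1>0\}$, and fluid paths satisfy $\dot q_1=\dot a-N_1$ when $0<q_1<\bar c$. Let $\vartheta>0$ solve $\lambda(1-e^{-\vartheta})=N_1\vartheta$. Then $L(z)\ge\vartheta(N_1-z)$, with equality at $z=\lambda e^{-\vartheta}$. Hence $\kappa=\bar c\,\vartheta$.

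Now let the system start empty, and let a smooth demand $\lambda(t)\in(0,N_1+N_2)$ meet $N_1$ only at $t_1\in(0,T)$, with $\lambda'(t_1)>0$. If $f\sim br^{1/4}$, the expensive station receives asymptotically $\pi^2N_1^2\sqrt r/(12\,b^2\bar c^2\lambda'(t_1))$ vehicles too many. If $f\sim br^{1/2}$, the cheap station receives asymptotically $b\bar c\sqrt r$ too many.

\section{Discussion and future work}\label{sec:discussion}

For demand that crosses degenerate points transversally, Theorem~\ref{thm:window} suggests a step size of order $r^{-1/3}$. The form of $H$ also matters for planning. Under the routing FCLT, a station with a positive price is offered $N^r_jt+o_P(\sqrt r)$ units of work, so GPD fills any chargers added there. To hold a square root reserve at such a station, its virtual queue must drain more slowly than its physical capacity. Our theorems cover this by a change of $n_j$.

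The results concern routed flows and virtual queues, and we make no claim about the steady state of the physical queues. We have not settled the boundary case $f\sim(\log r)/(2\kappa)$, the necessity of the renewal condition in Theorem~\ref{thm:general}, or demand that stays degenerate over a whole interval.

\appendix
\section{Proofs}

We drop the superscript $r$ and \emph{multiply time by $r$}. The horizon becomes $[0,rT]$, the arrival rate is $\lambda(t/r)$, and the queues drain at rates $\bar N=N^r/r=N+O(r^{-1/2})$. Put $\bar D_t(q)=\lambda(t/r)\cdot u(q)-\bar N\cdot q$. We write $F(s,t]=F(t)-F(s)$, and $\CF_t$ for the history up to time $t$. The positive constants $c,C$ may change between occurrences but do not depend on $r$, which is always taken large. We abbreviate ``with probability tending to one'' to w.h.p.

We begin with some identities. Under Assumption~\ref{ass:varying}, they apply separately on each interval of constant basis. If $Mx=(v,w)$, then
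\begin{equation}\label{dual}
\gamma(q)\cdot x=\bc\cdot x-v\cdot u(q)+w\cdot q.
\end{equation}
In particular, $D(q^*)-D(q)=\gamma(q)\cdot x^*$. The basic coordinates of $\gamma(q)$ form the vector $M_\CB^\top(u(q^*)-u(q),\,q-q^*)$, so
\begin{equation}\label{sharp}
D(q^*)-D(q)\ge c\,\Bigl(\min_{e\in\CB}x^*_e\Bigr)|q-q^*|,\qquad q\ge0.
\end{equation}
For constant demand, fix $\eta>0$ such that both $D$ and $\bar D$ fall by at least $\eta|q-q^*|$ between $q^*$ and any $q\ge0$. Subtracting two instances of \eqref{dual} shows that if $My=(v,w+z)$ and $\gamma(q)\cdot y=0$, then
\begin{equation}\label{energy}
(q-\bar q)\cdot z=v\cdot(u(q)-u(\bar q))-w\cdot(q-\bar q)-\gamma(\bar q)\cdot y
\end{equation}
for every $\bar q\ge0$.

Let $Y_{ij}=A_{ij}$ and $Y_{0j}(t)=\bar N_j\int_0^t\mathbf 1\{Q_j(s)=0\}\,ds$. Then
\[
MY(s,t]=\bigl(A(s,t],\ \bar N(t-s)+Q(s,t]\bigr),
\]
and $Y_e$ grows only in states where $\gamma_e(Q/f)=0$. Put $X=Q-fq^*$, and define the \emph{loss} $R=\gamma(q^*)\cdot Y$. Its increments are comparable to those of $\sum_{e\notin\CB}Y_e$. It grows only in states with $Q/f\notin\CG$, and there is $\rho>0$ such that all these states have $|X|\ge\rho f$. We have
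\begin{equation}\label{decomp}
Y(s,t]-H\bigl(A(s,t],\bar N(t-s)\bigr)=H(0,Q(s,t])+(\mathrm{Id}-HM)Y(s,t].
\end{equation}
The last term lies in the kernel of $M$ and is a linear function of the nonbasic coordinates of $Y(s,t]$. So its norm is at most $CR(s,t]$, and by \eqref{dual} its cost is $R(s,t]$. Therefore
\begin{equation}\label{error}
|\CE(s,t]|\le C\bigl(|Q(s,t]|+R(s,t]\bigr),\qquad \bc\cdot\CE(s,t]=R(s,t]-q^*\cdot Q(s,t].
\end{equation}

We state four lemmas where they are first needed and prove them at the end.

\subsection{Constant demand}

Let $|\cdot|_1$ denote the $\ell^1$ norm.

\begin{lemma}\label{lm:path}
Under Assumption~\ref{ass:unique} there is $\epsilon_1\in(0,1)$ with the following property. Let
\[
\Theta(t)=\sup\bigl\{v\in[0,t]:|A(t-v,t]-\lambda v|_1>\epsilon_1v\bigr\},\qquad\sup\emptyset=0.
\]
On every sample path, $|X(t)|\le C(1+\Theta(t))$ whenever $t\ge C(1+|X(0)|+\Theta(t))$.
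\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Assumption~\ref{ass:fclt}, $A(t)-\lambda t=O_P(\sqrt r)$ uniformly on $[0,2rT]$. So every $v$ in the definition of $\Theta$ is $O_P(\sqrt r)$. Over intervals of such length the increments of $A(t)-\lambda t$ are uniformly $o_P(\sqrt r)$, because $W$ is continuous. Hence $\|\Theta\|_{2rT}=o_P(\sqrt r)$.

Choose $z_r\to\infty$ with $z_r\ll\sqrt r$ such that, w.h.p., Lemma~\ref{lm:path} applies on all of $[z_r,2rT]$. On $[0,z_r]$, both $X$ and $R$ change by $O_P(z_r)$. This proves $\hat q^r\Rightarrow0$. States between simultaneous requests lie coordinatewise between $Q(t-)$ and $Q(t)$, so they obey the same bound. If $f\ge c\sqrt r$, then w.h.p.\ $|X|<\rho f$ throughout and there is no loss. Now \eqref{error} gives \eqref{criterion}.

Suppose $A$ has stationary increments. Extend it to the whole line, and define $\Theta_\infty$ like $\Theta(0)$ but with all $v\ge0$ allowed. It dominates every $\Theta(t)$ stochastically. It is finite by the ergodic theorem, since Assumption~\ref{ass:fclt} identifies the ergodic limit as $\lambda$. In case (b), letting $t\to\infty$ in Lemma~\ref{lm:path} gives $\BP(|X(0)|>C(1+z))\le\BP(\Theta_\infty>z)$. This proves (b).

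For the renewal case we may assume $f\le\sqrt r$. Cover $(z_r,rT]$ by consecutive windows of length $h=cf$. Call a window \emph{heavy} if it contains more than $C_1h$ requests, where $C_1=4(|\lambda|_1+1)$. Take $c$ so small that $X$ moves by at most $\rho f/2$ in any other window. If such a window has a loss, then $|X|\ge\rho f/2$ throughout it. By Lemma~\ref{lm:path}, $\Theta\ge cf$ throughout it, while the loss is at most $Ch$.

To count the requests in heavy windows, feed them, at the right ends of their windows, into a buffer that drains at rate $C_1$. If $t$ lies in a busy period that began at $s$, then
\[
|A(s-h,t]|_1\ge C_1\max(h,t-s)\ge C_1(t-s+h)/2,
\]
so $\Theta(t)\ge h$. The number of these requests is $C_1$ times the total busy time, and w.h.p.\ the buffer is empty from time $2rT$ on. Thus, w.h.p.,
\[
R(z_r,rT]\le C\int_0^{2rT}\mathbf 1\{\Theta(t)\ge cf\}\,dt.
\]

By a theorem of Baum and Katz \cite{BK}, sums $S_k$ of i.i.d.\ centered variables with a finite $p$th moment satisfy $\BP(\sup_{k\ge z}|S_k|/k>\epsilon)=o(z^{1-p})$ for each $\epsilon>0$. The age of a stationary renewal process has a finite moment of order $p-1$. The event $\{\Theta_\infty\ge z\}$ forces, for some type, either an age above $cz$ or such a deviation of the earlier interarrival times at some $k\ge cz$. Hence it has probability $o(z^{1-p})$. The last integral therefore has mean $o(rf^{1-p})=o(\sqrt r)$, and \eqref{error} completes the proof.
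\end{proof}

From now on, arrivals are Poisson with bounded rates.

\begin{lemma}\label{lm:attract}
Let $\CK\subset\BR^J_+$ be compact and convex, with nearest point map $P$. Suppose that for some $\eta'>0$,
\[
\bar D_t(Pq)-\bar D_t(q)\ge\eta'|q-Pq|,\qquad q\ge0,\ t\in[s,s'].
\]
Let $d(t)=\operatorname{dist}(Q(t),f\CK)$. There are $\theta,c,C>0$, independent of $r$, $s$ and $s'$, such that
\begin{gather*}
\BE\bigl[e^{\theta d(t)}\mid\CF_s\bigr]\le C\bigl(1+e^{\theta d(s)-c(t-s)}\bigr),\qquad t\in[s,s'],\\
\BP\Bigl(\sup_{[s,s']}d>d(s)+z\Bigm|\CF_s\Bigr)\le C(1+s'-s)e^{-\theta z}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lm:ld}
In the setting of Theorem~\ref{thm:log} we have $\kappa>0$. Moreover, the following hold for large $r$, uniformly in $t$.

\textup{(i)} For $0<l<\kappa$ and $b<\infty$ there is $S$ such that, on $\{|X(t)|\le bf\}$,
\[
\BP\bigl(Q(t+Sf)/f\notin\CG\mid\CF_t\bigr)\le e^{-lf}.
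\]

\textup{(ii)} For $l>\kappa$ there are $S,\epsilon>0$ such that, on $\{|X(t)|\le\epsilon f\}$,
\[
\BP\bigl(R(t,t+Sf]\ge\epsilon f\mid\CF_t\bigr)\ge e^{-lf}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Condition on an initial state with $|X(0)|\le z_r\ll\sqrt r$. Lemma~\ref{lm:attract} with $\CK=\{q^*\}$ gives $\|X\|_{rT}\le z_r+C\log r$ w.h.p., and
\begin{equation}\label{tail}
\BP(|X(t)|\ge z)\le Ce^{-\theta z},\qquad t\ge Cz_r.
\end{equation}
Fix $l<\kappa$. If $\theta\rho f\ge\log r$, then \eqref{tail} gives $\BP(Q(t)/f\notin\CG)\le C/r$. Otherwise $f\le C\log r$. Then \eqref{tail} and Lemma~\ref{lm:ld}(i) with $b=l/\theta$ bound this probability by $Ce^{-lf}$ for $t\ge C(z_r+\log r)$. The intensity of $R$ is bounded and vanishes when $Q/f\in\CG$. In both cases, therefore,
\[
\BE R(rT)\le C\bigl(z_r+\log r+re^{-lf}\bigr).
\]
Taking $l$ close enough to $\kappa$ and using \eqref{error} proves (a) and (c).

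For (b), choose $l>\kappa$ with $re^{-lf}\ge r^{1/2+c}$. Take $S$ and $\epsilon$ from Lemma~\ref{lm:ld}(ii), and place $B=\lfloor rT/(Sf)\rfloor$ consecutive blocks of length $Sf$ in $[0,rT]$. By \eqref{tail} and Markov's inequality, w.h.p.\ at least half of them start with $|X|\le\epsilon f$. Given the past, each such block has a loss of at least $\epsilon f$ with probability at least $e^{-lf}$. Since $Be^{-lf}\to\infty$, comparison with a binomial variable gives $R(rT)\ge\epsilon fBe^{-lf}/4\gg\sqrt r$ w.h.p. The cost identity in \eqref{error} now proves (b).
\end{proof}

\subsection{Time-varying demand}

Assumption~\ref{ass:varying}(i) gives $\bar D_t(q)\le C-\epsilon_0|q|/2$, and $\bar D_t(0)\ge-C$. By concavity along rays, Lemma~\ref{lm:attract} applies on $[0,rT]$ with $\CK=\{q\ge0:|q|\le b_0\}$, for a large $b_0>|q^0|$. Hence $\|Q\|_{rT}\le b_0f+C\log r$ w.h.p., and uniformly in $t$,
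\begin{equation}\label{ball}
\BE|Q(t)|^2\le Cf^2,\qquad \BP(|Q(t)|>2b_0f)\le Ce^{-cf}.
\end{equation}
On the $k$th interval, put $\delta(t)=\min(t/r-t_{k-1},t_k-t/r)^\nu$.

\begin{lemma}\label{lm:loss}
Let Assumption~\ref{ass:varying} hold and let $f=O(\sqrt r)$. There are events $\Omega_r$ with $\BP(\Omega_r)\to1$ such that, for all $[s,s']\subset[rt_{k-1},rt_k]$,
\[
\BE\bigl[R(s,s']\,\mathbf 1_{\Omega_r}\bigr]\le Cf+\frac Cf\int_s^{s'}e^{-cf\delta(t)}\,dt.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The integral in Lemma~\ref{lm:loss} is at most $Crf^{-1/\nu}$, and $\log r\ll f+rf^{-1-1/\nu}$. So \eqref{error}, applied on each interval, proves (a). Sufficiency in (b) and the first claim in (c) follow.

For the lower bounds, take $k$, $e$ and $t^*$ from Assumption~\ref{ass:varying}(iii). For a block $(s,s+h]$ in the $k$th interval, let
\[
\xi=-H^{(k)}_e\bigl(A(s,s+h],\bar Nh\bigr).
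\]
Since $x_e^*(t)=H^{(k)}_e(\lambda(t),N)$ is not constant, $\xi$ has variance of exact order $h$. Suppose $h\to\infty$ and $|\BE\xi|\le C\sqrt h$. By the central limit theorem for Poisson variables, for each fixed $C_2$ and uniformly over such blocks,
\begin{equation}\label{clt}
\BP(\xi\ge C_2\sqrt h)\ge c.
\end{equation}

For (c), use the block of length $h=r^{2\nu/(2\nu+1)}$ adjacent to $rt^*$. There $|\BE\xi|\le Ch((h/r)^\nu+r^{-1/2})\le C\sqrt h$. Under any routing rule $A_e$ is nondecreasing, so $2\|\CE\|_{rT}\ge\xi$, and \eqref{clt} proves the claim.

It remains to prove necessity in (b). Passing to a subsequence, we have two cases.

\emph{Case 1: $f\le Cr^{\nu/(2\nu+2)}$.} On the interval of length $rf^{-1/\nu}$ adjacent to $rt^*$ we have $x^*_e\le C/f$. Place in it $B=\lfloor rf^{-2-1/\nu}\rfloor$ blocks of length $h=f^2$. Then $B\to\infty$ and $Bf\ge c\sqrt r$. Each block has $|\BE\xi|\le Cf$, so \eqref{clt} applies. Since $Y_e$ is nondecreasing, \eqref{decomp} gives
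\[
\xi\le C|Q(s,s+h]|+CR(s,s+h].
\]
For large $C_2$, a block with $\xi\ge C_2f$ and with $|Q|\le2b_0f$ at both ends thus has a loss of at least $f$. The variables $\xi$ are independent, so w.h.p.\ at least $cB$ blocks meet the first condition. By \eqref{ball}, only $o_P(B)$ blocks violate the second. The total loss is therefore at least $c\sqrt r$ w.h.p. Since $f\ll\sqrt r$, the cost identity in \eqref{error} shows that the FCLT fails.

\emph{Case 2: $f\ge c\sqrt r$.} Suppose that $\|\CE\|_{rT}=o_P(\sqrt r)$. The net input of queue $j$ on $(s,t]$ is
\[
\sum_i\frac{A_{ij}(s,t]}{\mu_{ij}}-\bar N_j(t-s)=\sum_i\frac{\CE_{ij}(s,t]}{\mu_{ij}}-\int_s^tH^{v/r}_{0j}(dA(v),\bar N\,dv).
\]
Where $(0j)$ is nonbasic, the integrand vanishes. Within an interval where it is basic, the integral equals $r\int_{s/r}^{t/r}x^*_{0j}$ plus $\sqrt r$ times an increment of a process with a continuous weak limit. For fixed $\epsilon>0$, it is thus w.h.p.\ positive whenever $t-s\ge\epsilon r$. Otherwise it is at least $-\sqrt r$ times the modulus of continuity of that process at $\epsilon$. So the net input is at most $o_P(\sqrt r)$, uniformly in $s<t$. The one-dimensional reflection formula gives
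\begin{equation}\label{norise}
\sup_{t\le rT}Q_j(t)/f\le q^0_j+o_P(1).
\end{equation}

Now take any $k$, let $t$ be the midpoint of the $k$th interval, and put $q=Q(t)/f$. Because $\CE=o_P(\sqrt r)$, w.h.p.\ every routing activity in $\CB_k$ is used during $(t,t+\epsilon\sqrt r]$, while $Q/f$ moves by at most $C\epsilon$. Hence $\gamma_{ij}(q)\le C\epsilon$ for these activities. Put
\[
v=\bigl(u(q^{(k)})-u(q)\bigr)^+,\qquad w=(q^{(k)}-q)^+.
\]
Taking positive parts is a contraction, so $|w_j/\mu_{ij}-v_i|\le\gamma_{ij}(q)$ for basic routing activities. Also $w_j=0$ when $(0j)$ is basic. Thus $|M_{\CB_k}^\top(-v,w)|\le C\epsilon$, and so $|w|\le C\epsilon$. Together with \eqref{norise}, and since $\epsilon$ is arbitrary, this gives $q^{(k)}\le q^0$ for all $k$. That contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
Fix a small $\epsilon>0$. By \eqref{sharp}, Lemma~\ref{lm:attract} applies with $\CK=\{q^{(k)}\}$ away from the changes of basis. Start it at $r(t_{k-1}+\epsilon/2)$, where $|Q|\le C\sqrt r$ w.h.p. It shows that w.h.p.\ $|Q-fq^{(k)}|=O(\log r)$ on $[r(t_{k-1}+\epsilon),r(t_k-\epsilon)]$, and up to $rT$ if $k=K$. Started at $0$, it gives $|Q-fq^{(1)}|=o(f)$ on $[0,\epsilon r]$. On all these intervals there is w.h.p.\ no loss, and $\CE$ changes by $o_P(\sqrt r)$.

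It remains to study the neighbourhood of one change of basis. Shift time so that the change occurs at $0$. Drop the index $k$, and use the signs $-$ and $+$ for objects before and after the change. Let $e^-$ be the activity that leaves the basis and $e^+$ the one that enters.

\emph{Reduction to one dimension.} Let $D_0$ be the function $D$ for the demand $\lambda(t_k)$. By continuity, both $q^-$ and $q^+$ maximize it. The $I+J-1$ activities common to the two bases have positive rates, so every maximizer $q$ has zero reduced cost on them. This places $(u(q),q)$ on the line through $(u(q^-),q^-)$ and $(u(q^+),q^+)$. At parameter $z$ on this line, the reduced costs are
\begin{equation}\label{segment}
(1-z)\gamma(q^-)+z\gamma(q^+).
\end{equation}
Their nonnegativity at $e^\pm$ forces $0\le z\le1$. So the set of maximizers is the segment $\CK=[q^-,q^+]$.

By Hoffman's bound \cite{Hoffman}, a concave piecewise affine function on a polyhedron falls at least linearly with the distance from its nonempty set of maximizers. For $|t|\le\epsilon r$, the function $\bar D_t-D_0$ has a small Lipschitz constant. So Lemma~\ref{lm:attract} applies to $\CK$, and w.h.p.\ $Q$ stays within $C\log r$ of $f\CK$ on $[-\epsilon r,\epsilon r]$. We stop the processes if this fails. Put
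\[
Z=\Delta q\cdot(Q-fq^-),\qquad h=f|\Delta q|^2,\qquad R^\pm=\gamma(q^\pm)\cdot Y.
\]
Identity \eqref{dual} gives
\begin{equation}\label{Z}
dZ=d\xi+dR^+-dR^-,\qquad d\xi=\Delta u\cdot dA-\Delta q\cdot\bar N\,dt.
\end{equation}
We have $-o(h)\le Z\le h+o(h)$. By \eqref{segment}, only activities of the two bases are used. Moreover, $R^+$ grows only through $e^-$, when $Z=o(h)$, and $R^-$ grows only through $e^+$, when $Z=h+o(h)$. The loss is $R^-$ before time $0$ and $R^+$ afterwards.

Up to $O(r^{-1/2})$, the drift of $\xi$ is $D(q^+)-D(q^-)$ evaluated at the current demand. This difference equals $-\gamma_{e^-}(q^+)x^*_{e^-}$ before time $0$ and $\gamma_{e^+}(q^-)x^*_{e^+}$ afterwards. Assumption~\ref{ass:varying}(ii) with $\nu=1$ therefore gives $m>0$, and hence $\sigma>0$.

\emph{The case $f\sim b\sqrt r$.} Let $\omega$ be the larger of the greatest rise of $\xi$ on $[-\epsilon r,0]$ and its greatest fall on $[0,\epsilon r]$. The signs of the drift and Doob's inequality give $\BE\omega\le C\sqrt{\epsilon r}$, with $C$ independent of $\epsilon$. Work on the event $\{\omega<h/2\}$.

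Since $Z(-\epsilon r)=o(h)$, equation \eqref{Z} gives $Z\le\omega+o(h)$ up to time $0$. So there is no loss before $0$, and $|Q(0)-fq^-|\le C\omega+o(h)$. After $0$, once $R^-$ has grown, $Z$ stays above $h-\omega-o(h)$ and $R^+$ does not grow again. Evaluating \eqref{Z} at the last time of growth of $R^+$ gives $R^+(0,\epsilon r]\le\omega+o(h)$. By \eqref{decomp}, the routing coordinates satisfy
\[
\CE(-\epsilon r,\epsilon r]=H^+(0,f\Delta q)+O(\omega)+o_P(\sqrt r).
\]
Let $r\to\infty$ and then $\epsilon\to0$.

\emph{The case $f\sim br^{1/4}$.} The last term of \eqref{decomp} lies in the kernel of $M$, is supported on the two bases, and has cost equal to the loss. Hence
\begin{equation}\label{jump}
\CE(-\epsilon r,\epsilon r]=\bigl(R^-(-\epsilon r,0]+R^+(0,\epsilon r]\bigr)g+o_P(\sqrt r).
\end{equation}
Put $\alpha(t)=2mht/(r\sigma^2)$, fix $\ell>0$, and consider the window $|\alpha|\le\ell$. Its length is of order $r/h$. On it, $\xi$ has drift $\sigma^2\alpha/(2h)+o(1/h)$ and variance rate $\sigma^2+o(1)$. Define
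\[
\phi(\alpha,z)=\int_0^z\frac{1-e^{-\alpha w}}{1-e^{-\alpha}}\,dw,\qquad F(t,z)=h\,\phi(\alpha(t),z/h).
\]
The function $\phi$ extends smoothly to $\alpha=0$, and
\[
\phi_z(\alpha,0)=0,\qquad\phi_z(\alpha,1)=1,\qquad\phi_{zz}+\alpha\phi_z=\frac{\alpha}{1-e^{-\alpha}}.
\]
On the relevant range, $F=O(h)$, $F_z=O(1)$, $F_{zz}=O(1/h)$, $F_{zzz}=O(h^{-2})$ and $F_t=O(h^2/r)=o(1/h)$.

Expand $F(t,Z(t))$ over either half of the window. Split each jump of $Z$ according to \eqref{Z}, and compensate the jumps of $\xi$. The resulting martingale has variance $O(r/h)$. Writing $R^\pm$ for increments over this half, we obtain
\[
O(h)=\frac{\sigma^2}{2h}\int\Bigl(\frac{\alpha}{1-e^{-\alpha}}+o(1)\Bigr)dt+O_P\bigl(\sqrt{r/h}\bigr)+o(1)R^+-(1+o(1))R^-.
\]
Equation \eqref{Z} also gives $R^--R^+=\frac{\sigma^2}{2h}\int\alpha\,dt+o_P(\sqrt r)$. Solving these two relations yields
\[
R^-=\frac{r\sigma^4}{4mh^2}\int\frac{\alpha\,d\alpha}{1-e^{-\alpha}}+o_P(\sqrt r),\qquad
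R^+=\frac{r\sigma^4}{4mh^2}\int\frac{\alpha\,d\alpha}{e^{\alpha}-1}+o_P(\sqrt r).
\]
Use the first formula for $\alpha\in[-\ell,0]$ and the second for $\alpha\in[0,\ell]$. The loss in the window is then
\[
\frac{r\sigma^4}{2mh^2}\int_0^\ell\frac{\alpha\,d\alpha}{e^\alpha-1}+o_P(\sqrt r).
\]
By Lemma~\ref{lm:loss}, the remaining loss in \eqref{jump} has mean at most $Cf+Ce^{-c\ell}\sqrt r$ on $\Omega_r$. Let $r\to\infty$ and then $\ell\to\infty$. The integral tends to $\pi^2/6$, which gives the stated $\chi_k$.
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:path}]
Let $U(x)=f\,(u(q^*+x/f)-u(q^*))$. This map vanishes at $0$ and is Lipschitz, uniformly in $f$. It satisfies $\lambda\cdot U(X)-\bar N\cdot X\le-\eta|X|$. By \eqref{energy}, a request of type $i$ raises $|X|^2/2$ by at most $U_i(X)+C$. Between requests, the derivative of $|X|^2/2$ is at most $-\bar N\cdot X$.

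Suppose $h\ge1$ and $|A(s,s+h]-\lambda h|_1\le\epsilon_2h$, where $\epsilon_2\le1$. Then $X$ moves by at most $Ch$ on this interval, so
\[
|X(s+h)|^2\le|X(s)|^2-2(\eta-C\epsilon_2)h|X(s)|+Ch^2.
\]
Fix $\epsilon_2$ with $C\epsilon_2\le\eta/2$. If $|X(s)|$ exceeds a large multiple of $h$, the right side is at most $(|X(s)|-\eta h/4)^2$. Hence, for some $C_0$,
\begin{equation}\label{step}
|X(s+h)|\le\max\bigl(|X(s)|-\eta h/4,\ C_0h\bigr).
\end{equation}

Choose $\zeta\in(0,1)$ with $C_0\zeta\le\eta(1-\zeta)/4$, and put $\epsilon_1=\epsilon_2\zeta/2$. Let $z=\Theta(t)+1/\zeta$ and $v_k=(1-\zeta)^kt$. By the hypothesis on $t$, we have $v_0\ge z$ and $|X(0)|\le\eta v_0/4$. As long as $v_{k+1}\ge z$, the interval $(t-v_k,t-v_{k+1}]$ has length $\zeta v_k\ge1$, and its arrivals deviate from $\lambda\zeta v_k$ by at most $2\epsilon_1v_k=\epsilon_2\zeta v_k$. By \eqref{step} and induction, $|X(t-v_k)|\le\eta v_k/4$ whenever $v_k\ge z$. For the last such $k$ we have $v_k<z/(1-\zeta)$, and $X$ moves by at most $Cv_k$ on $(t-v_k,t]$. Thus $|X(t)|\le Cz$.
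\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:attract}]
Let $\bar y(t)$ and $\bar v(t)$ be the conditional mean rates of change of $Y$ and $Q$. Then $M\bar y=(\lambda(t/r),\bar N+\bar v)$ and $\gamma(Q/f)\cdot\bar y=0$. So \eqref{energy} gives, for every $\bar q\ge0$,
\begin{equation}\label{drift}
(Q-f\bar q)\cdot\bar v=-f\bigl(\bar D_t(\bar q)-\bar D_t(Q/f)\bigr)-f\,\gamma(\bar q)\cdot\bar y.
\end{equation}
Let $V=\cosh(\theta d)$ with $\theta\le1$, and let $\bar q$ be the projection of the current price on $\CK$. As a function of $Q$, $V$ is at most $\cosh(\theta|Q-f\bar q|)$, with equality at the current state. The Hessian of this majorant has norm at most $\theta^2$ times its value, and the jumps of $Q$ are bounded. By \eqref{drift}, the drift of $V$ is at most
\[
-\eta'\theta\sinh(\theta d)+C\theta^2V\le\eta'\theta-\eta'\theta V/2
\]
for small $\theta$. Gronwall's inequality gives the first claim. The second is the maximal inequality for the nonnegative supermartingale $V(t)+\eta'\theta(s'-t)$.
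\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ld}]
For $v\in[0,S]$, put
\[
(a^r,y^r,q^r)(v)=f^{-1}\bigl(A(t,t+fv],\ Y(t,t+fv],\ Q(t+fv)\bigr).
\]
We use the large deviation principle for Poisson paths \cite[Chapter 5]{SW} in the following form. The sets $\{\CI_S\le l\}$ are compact in the uniform norm. For each $\epsilon>0$ and each $a$ of finite action,
\begin{gather*}
\BP(\|a^r-a\|_S<\epsilon)\ge e^{-(\CI_S(a)+o(1))f},\\
\BP\bigl(\operatorname{dist}(a^r,\{\CI_S\le l\})\ge\epsilon\bigr)\le e^{-(l-o(1))f}.
\end{gather*}

We also need a compactness property. Take sample paths along which $q^r(0)$ is bounded and $a^r$ converges uniformly to an absolutely continuous $a$. The increments of $y^r$ and $q^r$ are dominated by those of $a^r$ and of time, so a subsequence converges uniformly to an absolutely continuous triple. Since $\gamma$ is continuous, this limit is a fluid path.

Along a fluid path, \eqref{energy} gives, almost everywhere on $\{q\ne q^*\}$,
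\begin{equation}\label{fluid}
\frac d{dv}|q-q^*|\le-\eta+C|\dot a-\lambda|\le-\eta/2+CL(\dot a).
\end{equation}
The last step holds because $L$ is convex and vanishes only at $\lambda$. In particular, $\kappa\ge\rho/C>0$.

(i) Let $l<l'<\kappa$. By \eqref{fluid}, for large $S$ every fluid path with $|q(0)-q^*|\le b$ and $\CI_S(a)\le l'$ visits $q^*$. It then ends in $\CG$, by the definition of $\kappa$. The set $\CG$ is relatively open in $\BR^J_+$. By compactness, there is therefore $\epsilon>0$ such that, for large $r$, the conditions $|q^r(0)-q^*|\le b$ and $\operatorname{dist}(a^r,\{\CI_S\le l'\})<\epsilon$ imply $q^r(S)\in\CG$. The large deviation upper bound proves (i).

(ii) Take a fluid path $(a,y,q)$ from $q^*$ that first leaves $\CG$ at time $S_0$ and has $\CI_{S_0}(a)<l$. Choose $\tau>1$ with $\tau\CI_{S_0}(a)<l$. On $[0,\tau S_0]$, put
\[
\tilde a(v)=\tau a(v/\tau),\qquad x(v)=\tau\bigl(q(v/\tau)-q^*\bigr).
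\]
Extend $\tilde a$ with slope $\lambda$ up to $S=\tau S_0+1$, so that $\CI_S(\tilde a)<l$. We claim that every fluid path $(\tilde a,y',q')$ from $q^*$ uses a nonbasic activity.

Suppose not, and let $x'=q'-q^*$. The paths $x$ and $x'$ have the same input and obey the same rules. Type $i$ is routed only along those of its basic activities that minimize $x_j/\mu_{ij}$ (respectively $x'_j/\mu_{ij}$). Only stations with $(0j)\in\CB$ idle. Their coordinates are nonnegative, and they idle only at zero. Consequently $x\cdot\dot x\le x\cdot\dot x'$ and $x'\cdot\dot x'\le x'\cdot\dot x$. So $|x-x'|$ is nonincreasing, and
\[
q'(\tau S_0)=q^*+\tau\bigl(q(S_0)-q^*\bigr).
\]
Some nonbasic $e$ has $\gamma_e(q(S_0))=0$. If $e=(0j)$, then $q'_j(\tau S_0)<0$, which is impossible. If $e=(ij)$, consider for each basic $(ij')$ the affine function $\gamma_{ij}-\gamma_{ij'}$. It is positive at $q^*$ and nonpositive at $q(S_0)$, hence negative at $q'(\tau S_0)$. So just after time $\tau S_0$, type $i$ has positive input but can use none of its basic activities. This contradiction proves the claim.

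By compactness, there is $\epsilon>0$ such that, for large $r$, the conditions $|q^r(0)-q^*|\le\epsilon$ and $\|a^r-\tilde a\|_S<\epsilon$ imply $\gamma(q^*)\cdot y^r(S)\ge\epsilon$. The large deviation lower bound proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:loss}]
Let $\Omega_r=\{\|Q\|_{rT}\le C\sqrt r\}$ with $C$ large, and stop the processes when $|Q|$ first exceeds this level after time $s$. For $\theta\in[0,1]$, define
\[
\psi_\theta(z)=e^{-\theta(\rho f-z)^+},\qquad V(\theta,x)=\int_0^{|x|}z\,\psi_\theta(z)\,dz.
\]
Then $0\le V\le|x|^2/2$ and $\nabla_xV=\psi_\theta(|x|)x$. This gradient is locally Lipschitz, with derivative of norm at most $\psi_\theta(|x|)(1+\theta|x|)$. That bound changes by at most a constant factor over a jump of $Q$.

By \eqref{sharp}, \eqref{drift} and Assumption~\ref{ass:varying}(ii), before the stopping time we have
\[
X\cdot\bar v\le-c\,\delta(t)|X|+C-f\,\gamma(q^*)\cdot\bar y.
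\]
Here the constant absorbs the term $Cr^{-1/2}|X|$ that comes from $\bar N-N$. The intensity $\gamma(q^*)\cdot\bar y$ of the loss vanishes unless $|X|\ge\rho f$, and there $\psi_\theta(|X|)=1$. Take $\theta(t)=c'\delta(t)$ with $c'$ small. With $\theta$ held fixed, the drift of $V(\theta,X)$ is at most
\[
\psi_\theta(|X|)\bigl(C-\theta|X|\bigr)-f\,\gamma(q^*)\cdot\bar y\ \le\ Ce^{-\rho f\theta}-f\,\gamma(q^*)\cdot\bar y.
\]
The last inequality holds because $\psi_\theta(z)\le e^{-\rho f\theta}e^{\theta z}$ and $e^w(C-w)$ is bounded above.

It remains to account for the variation of $\theta$. Put $\Psi(\theta)=\int_0^{\rho f}z\psi_\theta(z)\,dz$. Then $0\le-\partial_\theta V\le-\Psi'(\theta)$ and $0\le\Psi\le\rho^2f^2/2$. Since $\theta(t)$ first increases and then decreases, its variation adds at most $\rho^2f^2/2$ to $V$. Dynkin's formula gives
\[
f\,\BE\bigl[R(s,s']\mathbf 1_{\Omega_r}\bigr]\le\tfrac12\BE|X(s)|^2+\tfrac12\rho^2f^2+C\int_s^{s'}e^{-\rho f\theta(t)}\,dt,
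\]
and \eqref{ball} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{YM} E.~Yudovina and G.~Michailidis, ``Socially optimal charging strategies for electric vehicles,'' arXiv:1304.2329, 2013.

\bibitem{GPD} A.~L. Stolyar, ``Maximizing queueing network utility subject to stability: greedy primal-dual algorithm,'' \emph{Queueing Systems}, vol.~50, 2005.

\bibitem{ST} A.~L. Stolyar and T.~Tezcan, ``Control of systems with flexible multi-server pools: a shadow routing approach,'' \emph{Queueing Systems}, vol.~66, 2010.

\bibitem{HN} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~56, 2011.

\bibitem{STG} A.~Sharifnassab, J.~N. Tsitsiklis, and S.~J. Golestani, ``Fluctuation bounds for the Max-Weight policy, with applications to state space collapse,'' arXiv:1810.09180.

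\bibitem{BKQ} S.~Banerjee, Y.~Kanoria, and P.~Qian, ``State dependent control of closed queueing networks with application to ride-hailing,'' arXiv:1803.04959.

\bibitem{PV} A.~A. Puhalskii and A.~A. Vladimirov, ``A large deviation principle for join the shortest queue,'' \emph{Math. Oper. Res.}, vol.~32, 2007.

\bibitem{Neely} M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' arXiv:1001.0960.

\bibitem{KQ} Y.~Kanoria and P.~Qian, ``Blind dynamic resource allocation in closed networks via mirror backpressure,'' \emph{Management Science}, 2024.

\bibitem{Newell} G.~F. Newell, ``Queues with time-dependent arrival rates I: the transition through saturation,'' \emph{J. Appl. Probab.}, vol.~5, 1968.

\bibitem{MM} A.~Mandelbaum and W.~A. Massey, ``Strong approximations for time-dependent queues,'' \emph{Math. Oper. Res.}, vol.~20, 1995.

\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

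\bibitem{BK} L.~E. Baum and M.~Katz, ``Convergence rates in the law of large numbers,'' \emph{Trans. Amer. Math. Soc.}, vol.~120, 1965.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.

\bibitem{SW} A.~Shwartz and A.~Weiss, \emph{Large Deviations for Performance Analysis}. Chapman \& Hall, 1995.

\end{thebibliography}

\end{document}
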